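# A Sharp Bound on the Number of Misestimated Conditional Marginal Effects with Many Candidate Moderators

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal estimators (OEs) of conditional marginal effects regress a first-stage signal on $d$ basis functions of a moderator. Their theory requires $\sqrt{nd}\,qr\to0$, where $q$ and $r$ are the $L^2$ errors of the propensity and outcome fits. This paper determines how far that condition can be relaxed when one signal is used for $p$ candidate moderators. We assume bounded outcomes, overlap, uniform and weakly dependent moderators, and $\gamma$-smooth effect curves. Fix an error tolerance $\delta$ above the sampling noise and below a constant times $\min(q,r)/\max(q,r)$, and put $d=\delta^{-1/\gamma}$ and $\lambda=dqr/\delta$. Once $\lambda$ exceeds a constant, the minimax number of centered curves with uniform error above $\delta$ is of order

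$$\min\left\{p,\ \frac{\lambda(1+\lambda/d)\,\{1+\log(1/\max(q,r))\}}{\log(3+d/\lambda)}\right\}.$$

The AIPW-based OE attains this order, as does the CATE-based OE when $q\le r$. Thus, up to logarithms and for $\lambda\le d$, the quantity that existing theory requires to vanish counts the curves that can go wrong. For interactions of independent moderators, with $d$ polynomially related to the first-stage error, we obtain the exact order when it is at most $p$, and the order up to logarithms otherwise.

## 1 Introduction

Researchers who study treatment effect heterogeneity often have many moderators in mind. The effect of a campaign message, for example, may vary with age, income, partisanship and the answers to a long list of survey items. The orthogonal estimators of Zheng and Yin (n.d.) suit this situation. Their first stage uses machine learning to build a signal for the treatment effect, and that signal can then be regressed on each moderator in turn. Zheng and Yin study a signal based on augmented inverse propensity weighting (OE-AIPW) and one based on the conditional average treatment effect (OE-CATE).

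The guarantees for both estimators concern one curve and rest on a product-rate condition. If all first-stage errors have order $b_n$, it reads $b_n=o((nd)^{-1/4})$. When the condition fails, the theory says nothing about any of the curves.

In this paper, we ask how many curves can then be wrong, and whether another estimator could get fewer of them wrong. The same first-stage error enters every curve, but it cannot be aligned with many weakly dependent moderators at once. Under the conditions in Section 3, we establish the following results.

First, we bound the number of curves on which an OE has bias above a given tolerance. The bound does not depend on $p$. It is nearly linear in the product of the first-stage errors up to a threshold, and nearly quadratic beyond it.

Second, we prove a matching lower bound for all estimators whose knowledge of the nuisance functions consists of the first-stage fits and their $L^2$ errors. The product-rate condition therefore cannot be relaxed in exponent if every curve must be accurate. If most curves suffice, it can be relaxed by a power of $p$, which we find exactly. For example, with twice differentiable centered curves and $p=n^{1/2}$ independent moderators, the critical first-stage rate moves from $n^{-3/10}$ to $n^{-1/8}$.

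Finally, we treat interactions among any fixed number of independent moderators. The upper bound here requires a moment inequality for sparse polynomials that loses no logarithmic factor.

The paper proceeds as follows. Section 2 defines the targets and reviews earlier work. Section 3 states the results, Section 4 translates them into first-stage rates, and Section 5 concludes. All proofs are in the appendix.

## 2 Conditional Marginal Effects with Many Moderators

### 2.1 Definition

We observe $n$ independent copies of $(Y,W,V)$, where $W\in\{0,1\}$ is the treatment and $Y=Y^{(W)}$ is the outcome. The covariates $V=(X_1,\dots,X_p,Z)$ contain $p$ candidate moderators and unrestricted controls $Z$. Write

$$e(v)=\mathbb E[W\mid V=v],\qquad \mu_w(v)=\mathbb E[Y\mid W=w,V=v],\qquad m(v)=\mathbb E[Y\mid V=v],$$

and $\tau=\mu_1-\mu_0$. Each $X_j$ is uniform on $[0,1]$. For a moderator with a known continuous distribution, this amounts to working on the quantile scale.

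For a set $S$ of $k$ moderators, the *conditional marginal effect* and its *centered* version are

$$g_S(x)=\mathbb E[\tau(V)\mid X_S=x],\qquad h_S=\mathcal C_Sg_S,\qquad \mathcal C_S=\prod_{j\in S}\Big(I-\int_0^1dx_j\Big).$$

For $k=1$, $h_j$ is $g_j$ minus the average treatment effect, so it describes the moderation by $X_j$. For $k\ge2$ and independent moderators, $h_S$ is the pure $k$-way interaction. We judge estimates $\hat h_S$ by the number that miss a tolerance $\delta$:

$$\mathcal N_k(\delta)=\#\{S:\ |S|=k,\ \|\hat h_S-h_S\|_\infty>\delta\}.$$

### 2.2 Existing Results on First-Stage Error

The condition $\sqrt{nd}\,qr\to0$ is due to Semenova and Chernozhukov (2021), and Kennedy (2023) gives related oracle bounds. Boileau et al. (2023) regress an orthogonal signal on each of many covariates. Nakamura and Emoto (2026) give simultaneous inference on many effect modifiers when assignment probabilities are known.

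Our lower bounds use the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023). In that framework, Jin and Syrgkanis (2025) show that the product $qr$ is unavoidable for the average treatment effect and other scalar targets. Such a bound concerns one target at a time and does not say how many can be hard under the same distribution. We know of no earlier minimax result for that number. The random signs in our construction are a standard device; see Robins et al. (2009).

### 2.3 Related Results in Probability

For fixed $d$, our first upper bound is a form of Chang's (2002) lemma and of the level-one inequality (Talagrand, 1996). These say that a small set correlates with few independent coordinates, and we borrow the usual duality proof. Keevash et al. (2024) develop related inequalities for large alphabets.

Our treatment of interactions uses the entropy count of Friedgut and Kahn (1998). It is related to the moment bounds of Schudy and Sviridenko (2012) and to the upper-tail estimates of Janson, Oleszkiewicz and Ruciński (2004). The new step is Lemma 2(b) in the appendix, which shows that, in the range we need, higher-order sums obey the first-order bound up to a constant.

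## 3 The Number of Misestimated Curves

### 3.1 Assumptions

We treat the first-stage fits as fixed, as if computed on a separate sample. Appendix C covers cross-fitting.

**Assumption 1** (Identification and Boundedness). *$(Y^{(1)},Y^{(0)})\perp W\mid V$ and $|Y|\le1$. Both $e$ and $\hat e$ take values in $[\epsilon,1-\epsilon]$ for a fixed $\epsilon\in(0,1/4]$. The fits $\hat\mu_0,\hat\mu_1,\hat m,\hat\tau$ are bounded by 2.*

**Assumption 2** (First-Stage Accuracy). *For some $q,r\in(0,1]$, $\|\hat e-e\|_2\le q$, and each of $\hat\mu_0,\hat\mu_1,\hat m,\hat\tau$ has $L^2$ error at most $r$.*

Each OE needs only the bounds on the fits that it uses. The lower bounds hold even when all five fits are available. Throughout, we write

$$u=\max(q,r),\qquad L=1+\log(1/u).$$

**Assumption 3** (Weak Dependence). *For some $\kappa\ge1$ and all nonnegative functions $f_j$,*

$$\mathbb E\prod_{j=1}^pf_j(X_j)\le\prod_{j=1}^p\big(\mathbb Ef_j(X_j)^\kappa\big)^{1/\kappa}.$$

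Some restriction is needed, since $p$ copies of one moderator fail together. Independent moderators have $\kappa=1$. By Hölder's inequality, the assumption holds if the moderators can be divided into $\kappa$ classes, each mutually independent. It also holds for a Gaussian copula whose correlation matrix has largest eigenvalue at most $\kappa$ (Chen, Dafnis and Paouris, 2015, Theorem 1).

**Assumption 4** (Smoothness). *For a fixed $\gamma>0$, every $g_S$ with $|S|=k$ lies in the unit Hölder ball of order $\gamma$ on $[0,1]^k$.*

No smoothness is imposed on the nuisance functions. The positive constants $c$ and $C$ may change from line to line. They depend only on $\epsilon$, $\gamma$, $k$ and the constant $\eta$ of Theorem 3.

### 3.2 The Orthogonal Estimators

The two signals are

$$\hat\Lambda^{\rm AIPW}=\hat\mu_1-\hat\mu_0+\frac{W-\hat e}{\hat e(1-\hat e)}(Y-\hat\mu_W),$$

$$\hat\Lambda^{\rm CATE}=\hat\tau+\frac{W-\hat e}{\hat e(1-\hat e)}\{Y-\hat m-(W-\hat e)\hat\tau\},$$

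with all fits evaluated at $V$. Let $\beta(v)=\mathbb E[\hat\Lambda\mid V=v]-\tau(v)$ be the bias of the signal in use.

**Lemma 1** (Bias of the Signal). *Let Assumptions 1 and 2 hold, and let $t$ be the smallest even integer at least $2L+2$. For OE-AIPW, and for OE-CATE if $q\le r$, every bounded function $\Phi$ of $V$ satisfies*

$$|\mathbb E[\beta\Phi]|\le Cqr\,\|\Phi\|_t.$$

From now on, "the OE" means either estimator under this proviso. If $q>r$, the results apply to OE-CATE with $r$ replaced by $q$. A term of order $q^2$ is indeed present, because exact fits $\hat m$ and $\hat\tau$ leave

$$\beta=-\frac{\tau(\hat e-e)^2}{\hat e(1-\hat e)}.$$

This term does not appear in the rate condition reported in the main text of Zheng and Yin. It is familiar from the partially linear model (Jin, Mackey and Syrgkanis, 2025).

Consider a sieve on $[0,1]$ that contains the constants, and let $K(x,x')$ be the kernel of the $L^2$ projection onto it. The first-stage bias of the centered population regression on $X_S$ is

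$$B_S(x)=\mathbb E\Big[\beta(V)\prod_{j\in S}\{K(x_j,X_j)-1\}\Big].$$

For B-splines with equally spaced knots, piecewise polynomials and Fourier series, $\sup_xK(x,x)$ has the order of the number of basis functions.

### 3.3 Motivation and Illustrative Example

An informal example explains the form of the answer. Take $q=r=u$ and a histogram with $d$ bins. The bias $\beta$ can be of order one on an event of probability $u^2$, and the question is where that event does the most damage.

If the event lies within the first bin of one moderator, that curve has bias about $du^2$. If it is spread over the first bins of $M\le d$ moderators, each curve has bias about $du^2/M$. Thus about $\lambda=du^2/\delta$ curves can miss the tolerance.

When $M>d$, a typical unit already falls in the first bin of about $M/d$ of these moderators. The event can instead select units for which this count is one standard deviation too high. Each curve then has bias about $u^2\sqrt{d/M}$, and about $\lambda^2/d$ curves can miss.

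Intersecting such events over disjoint groups of moderators, until the probability falls to $u^2$, contributes a logarithmic factor. This suggests the count

$$F(\lambda,d)=\frac{L\,\lambda\,(1+\lambda/d)}{\log(3+d/\lambda)}.$$

The theorems below show that no other arrangement is worse by more than a constant factor, and that no estimator can avoid this one.

### 3.4 Theoretical Analysis

**Theorem 1** (Number of Biased Curves). *Let Assumptions 1–3 hold, and suppose $\sup_xK(x,x)\le d$ with $d\ge2$. For any $\delta>0$, put $\lambda=dqr/\delta$. Then the OE satisfies*

$$\#\{j:\|B_j\|_\infty>\delta\}\le C\kappa F(\lambda,d).$$

*The count is zero if $\lambda\le c$.*

At the scale of a pointwise standard error, $\delta=\sqrt{d/n}$, we have $\lambda=\sqrt{nd}\,qr$. The last sentence of the theorem corresponds to the usual product-rate condition. The bound describes what happens when that condition fails.

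For the minimax results, we use the following version of the OE.

**Algorithm 1** (OE for Many Moderators).

*Step 1. Compute the signal $\hat\Lambda_i$ for each observation.*

*Step 2. Divide $[0,1]$ into $\lceil C\delta^{-1/\gamma}\rceil$ equal intervals. For each $S$, regress $\hat\Lambda_i$ by least squares on tensor products of piecewise polynomials of degree $\lceil\gamma\rceil-1$ in $X_{iS}$. Call the fit $\hat g_S$, and report $\hat h_S=\mathcal C_S\hat g_S$.*

In the lower bounds, the supremum is over all distributions and first-stage fits that satisfy the assumptions. The estimator may use the fits, all parameters of the problem, and the distribution of $V$.

**Theorem 2** (Minimax Number of Misestimated Curves). *Let Assumptions 1–4 hold with $k=1$. For $0<\delta\le1$, put $d=\delta^{-1/\gamma}$, $\lambda=dqr/\delta$ and $F=F(\lambda,d)$.*

*(a) Suppose $\delta\ge C\{\log(np)/n\}^{\gamma/(2\gamma+1)}$. With probability at least $1-1/n$, Algorithm 1 has $\mathcal N_1(\delta)\le C\kappa F$, and $\mathcal N_1(\delta)=0$ if $\lambda\le c$.*

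*(b) Suppose $\kappa$ is an integer, $\lambda\ge C$ and $\delta\le c\min(q,r)/\max(q,r)$. For every $n$ and every estimator,*

$$\sup\ \mathbb P\Big(\mathcal N_1(\delta)\ge\tfrac12\min\{p,\ c\kappa F\}\Big)\ge\tfrac12 .$$

Under both sets of conditions, the minimax count has order $\min\{p,\kappa F\}$. If $1/u$ and $d/\lambda$ are positive powers of $n$, then $F\asymp\lambda$. If $\lambda\ge d$, then $F\asymp L\lambda^2/d$.

**Remark 1** (Uncentered Curves). If $\delta\ge Cqr$, Theorem 2 also holds for the curves $g_j$. If $\delta\le cqr$, every estimator misses at least $p/2$ of the $g_j$ with worst-case probability at least $1/2$, because their common level is not estimable to within $\delta$.

For interactions, we also need the quantity

$$F^*=\max_{0\le i\le k}\ \min\big\{\lambda^2/d^{\,i},\ \lambda(p/d)^{i/2}\big\}.$$

**Theorem 3** (Interactions). *Fix $k\ge2$ and let $p\ge k$. Let Assumptions 1, 2 and 4 hold, with independent moderators. For $0<\delta\le1$, put $d=\delta^{-1/\gamma}$, $\lambda=d^kqr/\delta$ and $F=F(\lambda,d)$. Suppose $u^{-\eta}\le d^{k-1}\le u^{-2+\eta}$ for a fixed $\eta\in(0,1)$.*

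*(a) Suppose $\delta\ge C\{\log(np)/n\}^{\gamma/(2\gamma+k)}$. With probability at least $1-1/n$, Algorithm 1 has*

$$\mathcal N_k(\delta)\le C\min\{F,\ L^{2k}F^*\},$$

*and $\mathcal N_k(\delta)=0$ if $\lambda\le c$.*

*(b) Suppose $\lambda\ge C$ and $\delta\le c\min(q,r)/\max(q,r)$. For every $n$ and every estimator,*

$$\sup\ \mathbb P\Big(\mathcal N_k(\delta)\ge c\max\big\{\min(F,p),\ \min(F^*,p^k)\big\}\Big)\ge\tfrac12 .$$

When $F\le p$, the count has exact order $F$, the same function as for single moderators. A worst case is then a hub: $k-1$ fixed moderators combine with each of many others.

When $F>p$, one hub runs out of partners, and the bounds agree up to a factor $L^{2k}$. The quantity $F^*$ reaches $p^k$ at $\lambda=\min\{p^k,(pd)^{k/2}\}$. Up to logarithms, this is the point at which a positive fraction of all interactions can be lost.

## 4 Implications for First-Stage Rates

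Theorem 2 gives the first-stage accuracy needed for most curves to be estimated at the usual uniform nonparametric rate.

**Corollary 1** (Critical Rate). *Let Assumptions 1–4 hold with $k=1$ and a fixed integer $\kappa$. Let $p\asymp n^\pi$ with $0\le\pi<1$, and $q=r=n^{-\rho}$ with $\rho>0$. Put $\delta_n=C(\log n/n)^{\gamma/(2\gamma+1)}$ and*

$$\rho^*=\max\Big\{\frac{\gamma+1}{4\gamma+2}-\frac\pi2,\ \frac{1-\pi}4\Big\}.$$

*If $\rho>\rho^*$, both OEs have $\mathcal N_1(\delta_n)/p\to0$ in probability. If $\rho<\rho^*$, then for large $n$ every estimator has $\mathcal N_1(\delta_n)\ge p/2$ with worst-case probability at least $1/2$.*

At $\pi=0$, the exponent $\rho^*$ is that of $(nd)^{-1/4}$. Table 1 shows how it falls as the list of candidates grows.

**Table 1: Critical First-Stage Error for $\gamma=2$**

| Number of moderators | $1$ | $n^{1/10}$ | $n^{1/5}$ | $n^{1/2}$ |
|---|---|---|---|---|
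| Critical error | $n^{-3/10}$ | $n^{-1/4}$ | $n^{-1/5}$ | $n^{-1/8}$ |

The results also apply to screening. Suppose a researcher reports every moderator with $\|\hat h_j\|_\infty>\delta$. On the event in Theorem 2(a), at most $C\kappa F$ flat curves are reported, and at most $C\kappa F$ curves with $\|h_j\|_\infty>2\delta$ are missed. A list much longer than $\kappa F$ therefore consists mostly of real moderators. A short list has no such protection, since the most striking curves may be the ones that the first stage has distorted.

## 5 Concluding Remarks

We have determined how many smooth conditional marginal effect curves can be lost to first-stage error when the moderators are weakly dependent. For the range of tolerances in Theorem 2, orthogonal estimators lose the smallest possible number, up to a constant. With a growing list of moderators, most centered curves remain accurate well beyond the usual product-rate condition.

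The results do not identify which curves are wrong, and they give no asymptotic gain when $p$ is fixed. The lower bounds concern first stages known only through their $L^2$ errors, so additional structure in the nuisance functions could permit better estimators. A logarithmic gap remains for interactions when $F>p$. Interactions among dependent moderators also remain open.

## References

Balakrishnan, Sivaraman, Edward H. Kennedy and Larry Wasserman. 2023. "The fundamental limits of structure-agnostic functional estimation." arXiv:2305.04116.

Boileau, Philippe, Nina Ting Qi, Mark J. van der Laan, Sandrine Dudoit and Ning Leng. 2023. "A flexible approach for predictive biomarker discovery." *Biostatistics* 24(4):1085–1105.

Chang, Mei-Chu. 2002. "A polynomial bound in Freiman's theorem." *Duke Mathematical Journal* 113(3):399–419.

Chen, Wei-Kuo, Nikos Dafnis and Grigoris Paouris. 2015. "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors." *Advances in Mathematics* 280:643–689.

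Chung, F. R. K., R. L. Graham, P. Frankl and J. B. Shearer. 1986. "Some intersection theorems for ordered sets and graphs." *Journal of Combinatorial Theory, Series A* 43(1):23–37.

Friedgut, Ehud and Jeff Kahn. 1998. "On the number of copies of one hypergraph in another." *Israel Journal of Mathematics* 105:251–256.

Janson, Svante, Krzysztof Oleszkiewicz and Andrzej Ruciński. 2004. "Upper tails for subgraph counts in random graphs." *Israel Journal of Mathematics* 142:61–92.

Jin, Jikai, Lester Mackey and Vasilis Syrgkanis. 2025. "It's hard to be normal: The impact of noise on structure-agnostic estimation." arXiv:2507.02275.

Jin, Jikai and Vasilis Syrgkanis. 2025. "Sharp structure-agnostic lower bounds for general linear functional estimation." arXiv:2512.17341.

Keevash, Peter, Noam Lifshitz, Eoin Long and Dor Minzer. 2024. "Hypercontractivity for global functions and sharp thresholds." *Journal of the American Mathematical Society* 37(1):245–279.

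Kennedy, Edward H. 2023. "Towards optimal doubly robust estimation of heterogeneous causal effects." *Electronic Journal of Statistics* 17(2):3008–3049.

Nakamura, Tomoshige and Ryo Emoto. 2026. "Debiased and simultaneous inference for heterogeneous factorial effect modifiers via residualized Walsh-Hadamard scores." arXiv:2609.37382.

Robins, James, Eric Tchetgen Tchetgen, Lingling Li and Aad van der Vaart. 2009. "Semiparametric minimax rates." *Electronic Journal of Statistics* 3:1305–1321.

Schudy, Warren and Maxim Sviridenko. 2012. "Concentration and moment inequalities for polynomials of independent random variables." In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Semenova, Vira and Victor Chernozhukov. 2021. "Debiased machine learning of conditional average treatment effects and other causal functions." *The Econometrics Journal* 24(2):264–289.

Talagrand, Michel. 1996. "How much are increasing sets positively correlated?" *Combinatorica* 16(2):243–258.

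Zheng, Li and Weiwen Yin. n.d. "A robust estimation approach for conditional marginal effects with binary treatments." Manuscript.

## Appendix A: Proof of Lemma 1

For OE-AIPW, taking conditional expectations gives

$$\beta=(\hat e-e)\Big\{\frac{\hat\mu_1-\mu_1}{\hat e}+\frac{\hat\mu_0-\mu_0}{1-\hat e}\Big\}.$$

The OE-CATE signal is the AIPW signal with $\tilde\mu_w=\hat m+(w-\hat e)\hat\tau$ in place of $\hat\mu_w$. Since $\mu_w=m+(w-e)\tau$,

$$\tilde\mu_w-\mu_w=(\hat m-m)+(w-\hat e)(\hat\tau-\tau)-(\hat e-e)\tau.$$

This is bounded and has $L^2$ norm at most $2r+2q$.

In both cases, $\beta=a_1a_2$ for functions with $\|a_1\|_2\le C\min(q,r)$, $\|a_2\|_2\le Cu$ and $\|a_2\|_\infty\le C$. By Hölder's inequality and interpolation,

$$|\mathbb E[\beta\Phi]|\le\|a_1\|_2\,\|a_2\|_{2t/(t-2)}\,\|\Phi\|_t\le C\min(q,r)\,u^{1-2/t}\,\|\Phi\|_t.$$

Finally, $u^{-2/t}\le\exp(1)$ and $\min(q,r)\,u=qr$. ∎

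## Appendix B: Moment Inequalities

Put $\Psi_t(\nu)=\sqrt{t\nu}+t/\log(3+t/\nu)$.

**Lemma 2** (Moments of Sparse Sums). *Let $\mathcal F$ be a family of $N\ge1$ distinct $k$-subsets of $\{1,\dots,p\}$, and let*

$$\Phi=\sum_{S\in\mathcal F}\prod_{j\in S}\phi_{S,j}(X_j),$$

*where $\mathbb E\phi_{S,j}=0$, $|\phi_{S,j}|\le1$ and $\mathbb E\phi_{S,j}^2\le1/d$. Let $d\ge2$, and let $t\ge2$ be even.*

*(a) If $k=1$ and Assumption 3 holds, then $\|\Phi\|_t\le C\kappa\Psi_t(N/(\kappa d))$.*

*(b) If the $X_j$ are independent and $t\le A\log d$, then $\|\Phi\|_t\le C_{k,A}\Psi_t(N/d)$.*

*(c) If the $X_j$ are independent, then $\|\Phi\|_t\le C_kt^k\max_{0\le i\le k}\{\min(N,p^i)/d^{\,i}\}^{1/2}$.*

*Proof of (a).* Put $\nu=N/(\kappa d)$. For $z>0$, Taylor expansion gives $\mathbb E\exp(\pm z\phi_{S,j})\le\exp\{(\exp z-1-z)/d\}$. Assumption 3 then yields

$$\mathbb E\exp(\pm z\Phi/\kappa)\le\exp\{\nu(\exp z-1-z)\}.$$

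Since $|y|^t\le(t/z)^t\{\exp(zy)+\exp(-zy)\}$, we obtain

$$\|\Phi/\kappa\|_t\le\frac{2t}z\exp\{\nu(\exp z-1-z)/t\}.$$

Take $z=\sqrt{t/\nu}$ if $t\le\nu$, and $z=\log(1+t/\nu)$ otherwise.

*Reduction to counting for (b) and (c).* Expand $\mathbb E\Phi^t$ over tuples $(S_1,\dots,S_t)\in\mathcal F^t$. A tuple contributes zero if some index occurs in exactly one $S_i$. Otherwise, each index in the union contributes a factor of absolute value at most $1/d$, by Cauchy–Schwarz.

A *shape* is a tuple $(R_1,\dots,R_t)$ of $k$-sets of labels in which every label used occurs at least twice. A *realization* is an injective map from its labels to $\{1,\dots,p\}$ that sends every $R_i$ into $\mathcal F$. Suppose a list of shapes realizes every contributing tuple. Then $\mathbb E\Phi^t$ is at most the sum, over the list, of the number of realizations times $d^{-s_0}$, where $s_0$ is the shape's number of labels.

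For a given shape, assign each label to exactly two of the sets containing it. This gives $T_i\subseteq R_i$ with $\sum_i|T_i|=2s_0$. Shearer's lemma (Chung et al., 1986) states that if every coordinate of a discrete random vector $\xi$ belongs to at least two of the sets $T_i$, then its Shannon entropy satisfies $2H(\xi)\le\sum_iH(\xi_{T_i})$. Apply it to a uniformly chosen realization. Each $\xi_{T_i}$ takes at most $\min(k!N,p^{|T_i|})$ values, so

$$\#\{\text{realizations}\}\le\prod_{i=1}^t\min(k!N,\ p^{|T_i|})^{1/2}.\tag{B.1}$$

*Proof of (c).* Multiply (B.1) by $d^{-s_0}=\prod_id^{-|T_i|/2}$. Labels from $\{1,\dots,kt\}$ suffice, so there are at most $(kt)^{kt}$ shapes to consider. Taking the $t$-th root gives the claim.

*Proof of (b).* We construct a shorter list of shapes. Given a contributing tuple, mark positions in two phases.

In the first phase, as long as some $S_i$ has at least two indices outside the union of the marked sets, mark the first such position. Let $a$ be the number of marks and $J$ the union of the marked sets. Then $2a\le|J|\le ka$, and every $S_i$ has at most one index outside $J$.

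In the second phase, for each of the $b$ distinct indices outside $J$, mark the first position containing it. These positions are distinct and were unmarked. Put $s=a+b$, so that $1\le s\le t$ and $s_0\ge a+s$.

Label $J$ within $\{1,\dots,ka\}$, and label the $b$ other indices in the order of their marked positions. Given $a$ and $b$, the shape is specified by:

- the phase, if any, in which each position was marked;
- the labels of $S_i\cap J$, for each $i$;
- the outside label, if any, at each of the $t-s$ unmarked positions.

There are therefore at most $3^t(ka+1)^{kt}(b+1)^{t-s}$ such shapes.

The marked sets cover all labels, so each shape has at most $(k!N)^s$ realizations. By (B.1), it also has at most $(k!N)^{t/2}$. Put $\nu=N/d$ and $s'=\min(s,t/2)$. As $N^{s'}d^{-s}\le\nu^{s'}$ and $b+1\le2s$,

$$\mathbb E\Phi^t\le C_k^t\sum_{a,b}\big\{(ka+1)^{kt}d^{-a}\big\}\,\nu^{s'}s^{t-s}.$$

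Since $t\le A\log d$, the expression in braces is at most $\{(ka+1)^k\exp(-a/A)\}^t\le C_{k,A}^t$. The sum has at most $(t+1)^2$ terms, so it remains to bound $\nu^{s'}s^{t-s}$.

If $s>t/2$, this is at most $(t\nu)^{t/2}$. If $y=s/t\le1/2$, then

$$(\nu^ss^{t-s})^{1/t}=t\,y^{1-y}(\nu/t)^y\le2ty(\nu/t)^y.$$

For $\nu\ge t/3$, the right side is at most $\sqrt{3t\nu}$. For $\nu<t/3$, it is at most $2t/\log(t/\nu)\le4t/\log(3+t/\nu)$. Each case is bounded by $C\Psi_t(\nu)$. ∎

## Appendix C: Proofs of the Upper Bounds

We use repeatedly that $F$ and $F^*$ change by at most constant factors when $d$ and $\lambda$ do.

### C.1 Counting the Biased Curves

We prove Theorem 1 together with its version for interactions. Suppose $K(x,x)\le d$, and put $\lambda=d^kqr/\delta$. Let $\mathcal F$ consist of the $k$-sets with $\|B_S\|_\infty>\delta$, and suppose $N=|\mathcal F|\ge1$. For each $S\in\mathcal F$, choose $x_S$ with $|B_S(x_S)|>\delta$.

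Since the sieve contains the constants, $K-1$ is the kernel of the projection onto its mean-zero elements. Hence

$$\phi_{S,j}=\{K(x_{S,j},\cdot)-1\}/d$$

has mean zero, is bounded by one, and has second moment at most $1/d$. Absorb the sign of $B_S(x_S)$ into one factor, and define $\Phi$ as in Lemma 2. Lemma 1 gives $N\delta<d^k\,\mathbb E[\beta\Phi]\le Cd^kqr\|\Phi\|_t$, that is,

$$N\le C\lambda\|\Phi\|_t,\qquad t\asymp L.\tag{C.1}$$

As $\|\Phi\|_t\le N$, this is impossible when $\lambda\le c$.

For $k=1$, put $M=N/\kappa$. By (C.1) and Lemma 2(a), $M\le C\lambda\Psi_t(M/d)$. Therefore

$$M\le Ct\lambda^2/d\qquad\text{or}\qquad M\le\frac{Ct\lambda}{\log(3+td/M)}.$$

The second inequality implies $M\le Ct\lambda$. Substituting this back gives $M\le Ct\lambda/\log(3+d/\lambda)$. Since $\log(3+x)\le2(1+x)$, both alternatives give $M\le CF$. This proves Theorem 1.

For independent moderators and $t\le A\log d$, the same argument with Lemma 2(b) gives $N\le CF$. With Lemma 2(c), it gives, for some $i$,

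$$N\le Ct^k\lambda\{\min(N,p^i)/d^{\,i}\}^{1/2}.$$

This implies $N\le Ct^{2k}\lambda^2/d^{\,i}$ and $N\le Ct^k\lambda(p/d)^{i/2}$. Hence $N\le CL^{2k}F^*$. ∎

### C.2 Proofs of Theorems 2(a) and 3(a)

Let $d_1=\lceil C_1\delta^{-1/\gamma}\rceil\ge2$ be the number of intervals, and let $D=d_1^k$. The sieve satisfies $K(x,x)\le\lceil\gamma\rceil^2d_1$. Write $\Pi_S$ for projection onto the tensor sieve in $X_S$, and $\bar g_S=\Pi_Sg_S+\Pi_S\beta$ for the population regression of the signal. Then

$$\hat h_S-h_S=\mathcal C_S(\hat g_S-\bar g_S)+\mathcal C_S(\Pi_Sg_S-g_S)+B_S.\tag{C.2}$$

The operator $\mathcal C_S$ has supremum norm at most $2^k$. The operator $\Pi_S$ acts cell by cell, reproduces Taylor polynomials, and has bounded supremum norm. The second term in (C.2) is thus at most $Cd_1^{-\gamma}\le\delta/4$ for large $C_1$.

For the first term, fix a cell $Q$. Let $P$ be the vector of products of rescaled Legendre polynomials that is orthonormal under the uniform law on $Q$. Its length and entries are bounded. The fitted coefficient vector is $\hat G^{-1}\hat s$, where

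$$\hat G=\frac Dn\sum_{i:X_{iS}\in Q}P(X_{iS})P(X_{iS})',\qquad \hat s=\frac Dn\sum_{i:X_{iS}\in Q}P(X_{iS})\hat\Lambda_i.$$

Here $\mathbb E\hat G=I$, and $\mathbb E\hat s$ is the bounded coefficient vector of $\bar g_S$ on $Q$. Each entry is an average of independent variables whose absolute values and variances are at most $CD$.

The lower bound on $\delta$ ensures $D\log(np)\le n$. Apply Bernstein's inequality and a union bound over at most $p^kD$ cells. With probability at least $1-1/n$, all entries are within $C\sqrt{D\log(np)/n}$ of their means. If the constant in the lower bound on $\delta$ is large enough, every $\hat G$ is then within $1/2$ of $I$ in operator norm, and the first term in (C.2) is at most $\delta/4$.

On this event, an error above $\delta$ requires $\|B_S\|_\infty>\delta/2$. Section C.1 bounds the number of such sets. For $k\ge2$, its condition $t\le A\log d$ follows from $u^{-\eta}\le d^{k-1}$ and $d_1\ge\max(d,2)$. ∎

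For cross-fitting with a fixed number of folds, suppose that each fold's first stage satisfies Assumptions 1 and 2. Let $\beta$ be the weighted average of the fold-specific bias functions. The inequality in Lemma 1 is preserved by averaging, and Bernstein's inequality applies within each fold, conditionally on its first stage. The conclusions are unchanged, with constants that also depend on the number of folds.

## Appendix D: Proofs of the Lower Bounds

Let $Z=(Z_1,Z_2)$ be uniform on $[0,1]^2$ and independent of the moderators. Take $\hat e=1/2$, and set the other four fits to zero. The outcome will take values in $\{-1,1\}$. Under the null distribution $P_0$, the variables $V,W,Y$ are independent, and $W$ and $Y$ are fair coins. All fits are then exact, and all effects vanish.

### D.1 Hiding an Effect from the Data

Let $f(X,Z_1)\in\{-1,0,1\}$ satisfy $\mathbb P(f\ne0)=w_0$, where $w_0=16^{-k}u^2$. Divide $[0,1]$ into $R$ equal intervals. Given $\omega\in\{-1,1\}^R$, let $\sigma(Z_2)$ equal $\omega_l$ on the left half of interval $l$ and $-\omega_l$ on its right half.

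For $\alpha_1=q/(2u)$ and $0<\alpha_2\le r/(2u)$, define $P_\omega$ by

$$e=\frac{1+\alpha_1\sigma|f|}2,\qquad \mu_0=0,\qquad \mu_1=\frac{\alpha_2\sigma f}{1+\alpha_1\sigma}.$$

Draw the treatment and the potential outcomes independently given $V$. We have $e\in[1/4,3/4]$, $|\mu_1|\le2\alpha_2|f|\le1$, and $m=e\mu_1=\alpha_2\sigma f/2$. Since $w_0\le u^2$, Assumptions 1 and 2 hold.

For every $\omega$, the variable $\sigma$ is a fair sign independent of $(X,Z_1)$. Therefore

$$g_S=-\theta\,\mathbb E[f\mid X_S],\qquad \theta=\frac{\alpha_1\alpha_2}{1-\alpha_1^2}.\tag{D.1}$$

By choosing $\alpha_2$, we can give $\theta$ any value in $(0,qr/(4u^2)]$.

The conditional probabilities of $(W,Y)$ given $V$ are affine in $\sigma$, with constant term $1/4$. Now draw $\omega$ uniformly. If the $n$ observed values of $Z_2$ fall in distinct intervals, their signs are independent, and the mixture has the same conditional law as $P_0^n$. The total variation distance between the mixture and $P_0^n$ is thus at most $n^2/R$.

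Suppose (D.1) satisfies Assumption 4, and $\|h_S\|_\infty=3\delta$ for all $S$ in a family $\mathcal S$. These targets do not depend on $\omega$. No estimate is within $\delta$ of both $h_S$ and zero, so for every data set at least half of $\mathcal S$ is missed under one of the two hypotheses. Letting $R\to\infty$ gives

$$\sup\ \mathbb P\big(\mathcal N_k(\delta)\ge|\mathcal S|/2\big)\ge1/2.\tag{D.2}$$

### D.2 Aligning the Effect with Many Moderators

Fix a smooth function $\chi$ supported in $(0,1)$, with $\int\chi=0$ and $\max|\chi|=1$. Put $d_0=\lfloor c_1d\rfloor$. We choose $c_1\le1$ so small that $3\delta\prod_{j\le k}\chi(d_0x_j)$ lies in the unit Hölder ball. For $\delta\le c$, we have $d_0\ge1$ and $d_0\asymp d$.

Consider independent uniform variables $U_j$. Some will be moderators. The others, and all auxiliary coins, are generated from $Z_1$. Set $\zeta_j=0$ if $U_j>1/d_0$. Otherwise, let $\zeta_j$ be a sign with conditional mean $\chi(d_0U_j)$. The $\zeta_j$ are independent and symmetric, with

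$$\mathbb E\zeta_j^2=1/d_0,\qquad \mathbb E[\zeta_j\mid U_j]=\chi(d_0U_j).$$

Let $T$ be a sum of $M$ such variables, and put $\nu=M/d_0$. Then $\mathbb ET^2=\nu$ and $\mathbb ET^4\le\nu+3\nu^2$. Hölder's inequality gives $\mathbb P(T\ne0)\ge\nu/(1+3\nu)$ and $\mathbb E|T|\ge\nu/\sqrt{1+3\nu}$. As $T$ is symmetric and integer-valued,

$$\mathbb P(T>0)\ge\tfrac18\min(1,M/d_0),\qquad \frac{\mathbb E[T\mid T>0]}M\ge\frac1{2\min(M,\sqrt{d_0M})}.\tag{D.3}$$

Form $k$ disjoint groups of these variables. Group $b$ consists of $\ell_b$ blocks, each of size $M_b$. Let $G_b=1$ if all its block sums are positive, $G_b=-1$ if all are negative, and $G_b=0$ otherwise.

Put $c_0=32^{-k}/12$ and $\lambda_0=c_0d_0^kqr/\delta$, so that $\lambda_0\asymp\lambda$. The hypotheses of the theorems give

$$\lambda_0\ge1,\qquad \lambda_0/d_0^k\ge u^2,\qquad u^2d_0^{k-1}\le u^\eta,\tag{D.4}$$

where we take $\eta=2$ if $k=1$. Suppose the group sizes satisfy

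$$\prod_b\min(M_b,\sqrt{d_0M_b})\le\lambda_0,\qquad \prod_b\big\{\tfrac18\min(1,M_b/d_0)\big\}^{\ell_b}\ge w_0.\tag{D.5}$$

By (D.3) and the second condition, $\mathbb P(\prod_bG_b\ne0)\ge w_0$. We can therefore multiply $\prod_bG_b$ by an independent Bernoulli variable to obtain $f$ with $\mathbb P(f\ne0)=w_0$.

For $j$ in group $b$, the function $\mathbb E[G_b\mid\zeta_j]$ is odd in $\zeta_j\in\{-1,0,1\}$. It thus equals $d_0\zeta_j\mathbb E[G_b\zeta_j]$. Writing $T_b$ for a block sum in that group, exchangeability gives

$$\mathbb E[G_b\zeta_j]=\mathbb P(G_b\ne0)\,\mathbb E[T_b\mid T_b>0]/M_b.$$

If $S$ contains one variable from each group, it follows that

$$\mathbb E[f\mid X_S]=w_0d_0^k\prod_b\frac{\mathbb E[T_b\mid T_b>0]}{M_b}\ \prod_{j\in S}\chi(d_0X_j).$$

Any other $k$-set misses some group. Its conditional expectation is zero because $\mathbb EG_b=0$.

By (D.3) and the first condition in (D.5), the largest permitted $\theta$ gives an amplitude in (D.1) of at least

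$$\frac{qr}{4u^2}\cdot\frac{w_0d_0^k}{2^k\lambda_0}=3\delta.$$

Decrease $\theta$ until equality holds. Every nonzero $g_S$ is then $-3\delta\prod_{j\in S}\chi(d_0x_j)$. Assumption 4 holds, and $g_S=h_S$.

To obtain independent moderators, designate $\min(\ell_bM_b,\lfloor p/k\rfloor)$ variables of group $b$ as moderators. Fill any remaining places with unused uniforms. Then (D.2) holds with

$$|\mathcal S|=\prod_b\min(\ell_bM_b,\lfloor p/k\rfloor).\tag{D.6}$$

For $k=1$ and integer $\kappa$, use $\kappa$ copies of each designated variable, with fewer copies of the last one if necessary. Assumption 3 follows from Hölder's inequality, and $|\mathcal S|=\min(p,\kappa\ell_1M_1)$.

### D.3 Proofs of Theorems 2(b) and 3(b)

*The bound involving $F$.* Take $M_b=\ell_b=1$ for $b<k$. For the last group, put

$$M_k=\lfloor\max(\lambda_0,\lambda_0^2/d_0)\rfloor,\qquad \ell_k=\Big\lfloor\frac{\log w_1}{\log w_2}\Big\rfloor,$$

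where $w_1=u^2d_0^{k-1}/16$ and $w_2=\min(1,\lambda_0/d_0)/16$. By (D.4), $w_1\le w_2$, so $\ell_k\ge1$.

The first condition in (D.5) holds by the choice of $M_k$. The product in the second is at least $(8d_0)^{-(k-1)}w_2^{\ell_k}\ge(8d_0)^{-(k-1)}w_1\ge w_0$.

Also, $\log(1/w_1)\ge cL$ by (D.4), and $\log(1/w_2)\le C\log(3+d/\lambda)$. Hence $\ell_kM_k\ge cF$. This proves Theorem 2(b) and the term $\min(F,p)$ in Theorem 3(b).

*The bound involving $F^*$.* Take all $\ell_b=1$. We specify real sizes of at least one and round them down, which loses at most a factor of two per group. The second condition in (D.5) then holds whenever the unrounded sizes satisfy

$$\prod_b\min(1,M_b/d_0)\ge u^2.\tag{D.7}$$

For $i=0$, take every $M_b=\lambda_0^{1/k}$. The first condition in (D.5) holds, and (D.4) gives (D.7). By (D.6), $|\mathcal S|\ge c\min(\lambda_0,p^k)$.

For $1\le i\le k$, put $M=\min(p,\lambda_0^{2/i}/d_0)$. The $i$-th term of $F^*$, evaluated at $(\lambda_0,d_0)$, equals $\lambda_0(M/d_0)^{i/2}$. If $M<d_0$, the case $i=0$ already covers it. Otherwise, use $i$ groups of size $M$ and, if $i<k$, a further $k-i$ groups of size

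$$M'=\{\lambda_0/(d_0M)^{i/2}\}^{1/(k-i)}\ge1.$$

The first condition in (D.5) holds by construction. The product in (D.7) is at least $d_0^{-(k-1)}\ge u^2$. There are three cases for the count (D.6).

- If $i<k$ and $M'\le p$, then $|\mathcal S|\ge cM^i(M')^{k-i}=c\lambda_0(M/d_0)^{i/2}$.
- If $i<k$ and $M'>p$, then $M'>1$, which forces $M=p$. Thus $|\mathcal S|\ge cp^k$.
- If $i=k$, then $|\mathcal S|\ge cM^k=c\min(p^k,\lambda_0^2/d_0^k)$.

Choosing the best $i$ gives $|\mathcal S|\ge c\min(F^*,p^k)$. Inequality (D.2) completes the proof. ∎

### D.4 Proofs of Remark 1 and Corollary 1

The uncentered first-stage bias is $B_j+\mathbb E\beta$, and Lemma 1 gives $|\mathbb E\beta|\le Cqr$. The argument in Section C.2 therefore applies to $g_j$ when $\delta\ge Cqr$. The lower bound applies because $g_j=h_j$ in our construction.

If $\delta\le cqr$, use $f=\mathbb 1\{Z_1\le w_0\}$ in Section D.1. Every $g_j$ is then the constant $-\theta w_0$, which can be set to $-3\delta$. The argument for (D.2) applies to all $p$ uncentered curves. This proves Remark 1.

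In Corollary 1, up to powers of $\log n$,

$$\lambda=n^{(\gamma+1)/(2\gamma+1)-2\rho},\qquad \lambda^2/d=n^{1-4\rho},\qquad F=\lambda+\lambda^2/d.$$

Thus $F/p\to0$ if $\rho>\rho^*$. If $\rho<\rho^*$, then $F/p\to\infty$ and $\lambda\to\infty$. Since $q=r$, the remaining conditions of Theorem 2 hold for large $n$, and both claims follow. ∎
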